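\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mypps}{Proposition}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newcommand{\bk}{{\bf k}}
\newcommand{\br}{{\bf r}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bV}{{\bf V}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Aliasing Meets Parallel Compressed Sensing: How to Sample All Lower Sets with $s\log\log s$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
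Parallel compressed sensing permutes the transform coefficients of a multidimensional signal into columns that are measured and reconstructed separately. We consider a version that uses only point samples, taken on randomly shifted copies of a lattice, so that aliasing performs the permutation. The spectrum of the signal is concentrated on an unknown lower (downward closed) set of size $s$. In every fixed dimension $d\ge2$, we prove that $O(s\log\log s)$ samples give the restricted isometry property for all such sets at once. Independent random samples need at least order $s\log s$, so the parallel scheme saves measurements as well as computation. The order $s\log\log s$ is optimal among randomly shifted lattices. Reconstruction splits into convex programs of polylogarithmic size, and we show that no fixed permutation allows fewer than polylogarithmically many measurements per column at this sampling rate. As an application, one point set and one decoder attain the sampling bound of Dolbeault, Krieg and Ullrich for all monotone Fourier weights simultaneously, with doubly logarithmic oversampling.
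\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, lattices, lower sets, parallel processing, permutation, universal discretization.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
In compressed sensing (CS), a vector $\bx$ with $s$ significant entries in unknown positions is reconstructed from measurements $\by=\bA\bx$. Stable reconstruction is guaranteed by the restricted isometry property (RIP), which asks that $\bA$ nearly preserve the norm on every admissible support \cite{CT}. When $\bx$ holds the Fourier coefficients of a signal on the torus $\T^d=\mathbb{R}^d/\Z^d$, the simplest measurements are values of the signal. The RIP is then also known as {\it universal discretization}.

For multidimensional signals, the matrix $\bA$ and the decoding problem are very large. Fang, Vorobyov, Jiang and Taheri \cite{Fang} proposed {\it parallel CS}, in which the coefficients are permuted into $N$ columns, and each column is measured by a small matrix and decoded alone. The number of measurements is then governed by the most heavily loaded column. They showed that a zigzag scan is likely to reduce this load for a random model of images whose large coefficients lie near the low-frequency corner. Their encoder first computes all the coefficients; a variant for linear sampling devices appears in \cite{Fang2}. The question behind this work is how much parallelism has to cost. Can one fixed permutation serve every spectrum attached to the low-frequency corner, with no more measurements than the unsplit scheme needs?

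The natural worst-case model for such spectra is the family of lower sets. It contains boxes, triangles and hyperbolic crosses of every anisotropy. The RIP on lower sets was introduced in \cite{CDTW} for polynomial approximation, and the number of points needed for their universal discretization was studied in \cite{DPSTT}. For fixed $d$, the bound in \cite{DPSTT} is $O(s\log^{d-1}s)$. It comes from discretizing the union of all lower sets of size $s$. General RIP theorems for Fourier matrices give $O(s\log^3s)$ points \cite{HR}, recently improved to $O(s\log^2s)$ \cite{BIK}. We know of no earlier bound below $s\log s$, even for $d=2$. Independent random points cannot give one, because they form clusters.

A permutation of the coefficients can be obtained without computing them. If a signal is sampled on $K$ shifts of a lattice with $N$ points, aliasing sorts the frequencies into $N$ classes, and each class receives $K$ measurements. This is the principle of multi-coset sampling \cite{FB}. A related equivalence between undersampling and block-diagonal matrices is studied in \cite{MD}. The closest works to ours are those of Cai, Dick and Goda \cite{CDG} and of Du and Dick \cite{DD}, who use shifts of a rank-1 lattice to recover a {\it known} hyperbolic cross, class by class. For random shifts, the bound in \cite{DD} on $K$ exceeds the largest class size by a factor $\log N$, which pays for a union bound over the classes. Thus, the logarithmic loss reappears.

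In this paper, we show that the union bound need not be paid for, even when the support is {\it unknown}. The oversampling factor is the logarithm of the load $s/N$ of one column. It is the same as if there were one column and one support, although a single column may fail with probability far above $1/N$. The reason is that frequency blocks of similar shape meet the lattice in only a few different ways, whereas signals from blocks of very different shapes cannot concentrate on the same few shifts. To use the second fact, we separate a few large coordinates from the mean of a Rademacher sum, as Dilworth and Montgomery-Smith do in \cite{DMS}. These coordinates are controlled by an expansion property, in the spirit of the Kahn--Szemer\'edi argument \cite{FKS}.

Our contributions are the following. First, we prove that $O(s\log\log s)$ equally weighted samples give the RIP on all lower sets of size $s$, in every fixed dimension. Second, we give a robust parallel decoder for these samples. Third, we determine when a fixed permutation can balance all lower sets, and deduce that the order $s\log\log s$ cannot be improved by any choice of the lattice or of the number of random shifts. Finally, we apply the scheme to signals of unknown anisotropic smoothness.

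Section~\ref{sec:pcs} describes the scheme and states the main theorem. Section~\ref{sec:perm} treats permutations and lower bounds. The application is given in Section~\ref{sec:app}, and Section~\ref{sec:concl} concludes. The main theorem is proved in the Appendix.

\section{Parallel CS from Point Samples}
\label{sec:pcs}
Throughout, $d\ge2$ is fixed, and $C,c>0$ denote constants that depend only on $d$ and may change from line to line. Logarithms are to base $2$, and $e(\theta)=\exp(2\pi{\rm i}\theta)$. Coordinates are indexed by $a=1,\dots,d$. A signal is written as $f(\bt)=\sum_{\bk\in\Z^d}x_{\bk}e(\bk\cdot\bt)$, so that $\|f\|_2=\|\bx\|_2$. Its spectrum is the support of $\bx$, and $\bx_Q$ denotes the restriction of $\bx$ to a set $Q$.

\subsection{Signal Model and Standard Facts}
\begin{mydef}
A finite set $S\subset\Z^d$ is a {\it lower set} if, together with $\bk$, it contains every $\bk'$ with $0\le k'_a\le|k_a|$ for all $a$. The {\it level} $r(k)$ of an integer $k$ is the least integer $r\ge0$ with $|k|<2^r$. For $\br\in\Z_{\ge0}^d$, the {\it block} $D_{\br}$ consists of the frequencies with $r(k_a)=r_a$ for all $a$. A {\it dyadic set} is a finite union of blocks.
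\end{mydef}

This definition covers the usual downward closed subsets of $\Z_{\ge0}^d$ and their symmetric extensions, which are the spectra of cosine expansions. We have $|D_{\br}|=2^{|\br|}$, where $|\br|=\sum_ar_a$.

\begin{mylemma}
\label{lem:hull}
Every lower set $S$ lies in a dyadic set of size at most $4^d|S|$.
\end{mylemma}
\begin{IEEEproof}
Define the {\it shadow} of $D_{\br}$ as the product set whose $a$-th factor is $\{0\}$ if $r_a=0$, and $\Z\cap(2^{r_a-2},2^{r_a-1}]$ otherwise. It has at least $4^{-d}2^{|\br|}$ elements, and different blocks have disjoint shadows. If $S$ meets a block, then it contains its shadow.
\end{IEEEproof}

\begin{mydef}
For a list $\X$ of $m$ points in $\T^d$, put $\|f\|_{\X}^2=m^{-1}\sum_{\bt\in\X}|f(\bt)|^2$. The constant $\delta_s(\X)$ is the least $\delta$ such that
\begin{equation}
\label{eq:rip}
(1-\delta)\|f\|_2^2\le\|f\|_{\X}^2\le(1+\delta)\|f\|_2^2
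\end{equation}
whenever the spectrum of $f$ lies in a dyadic set of size at most $s$.
\end{mydef}

An {\it $\br$-box} is a translate of $\prod_a[0,2^{-r_a}]$ in $\T^d$. We use two classical facts. First, the kernel $\psi_{\br}(\bt)=\prod_a2^{-r_a}\sum_{0\le k<2^{r_a}}e(kt_a)$ satisfies
\begin{equation}
\label{eq:kernel}
\|\psi_{\br}\|_2^2=2^{-|\br|},\qquad |\psi_{\br}|\ge(2/\pi)^d\ \text{ on the $\br$-box centered at }{\bf 0}.
\end{equation}
Second, if the spectrum of $f$ lies in $D_{\br}$ and $B$ runs over the regular grid of $2^{|\br|}$ $\br$-boxes, then
\begin{equation}
\label{eq:sieve}
\sum_B\max_B|f|^2\le C\,2^{|\br|}\|f\|_2^2 .
\end{equation}
To obtain (\ref{eq:sieve}), rescale the inequality $\max_{[0,1]^d}|g|^2\le C\sum_{{\bf n}\in\{0,1\}^d}\int_{[0,1]^d}|\partial^{\bf n}g|^2$ to each $B$, sum, and use Parseval's identity.

\subsection{The Sampling Scheme}
For an integer $N\ge1$ and $\bz\in\Z^d$, define the lattice and the columns
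\[
P=\{n\bz/N:0\le n<N\}\subset\T^d,\qquad
\Lambda_j=\{\bk\in\Z^d:\bk\cdot\bz\equiv j \bmod N\}.
\]
Given shifts $\bt_1,\dots,\bt_K$, we sample on the list $\X$ of the $m=NK$ points $\bt_i+n\bz/N$. One discrete Fourier transform per shift gives
\begin{equation}
\label{eq:alias}
\by_j(i):=\frac1{N\sqrt K}\sum_{n=0}^{N-1}f\Big(\bt_i+\frac{n\bz}N\Big)e\Big(-\frac{nj}N\Big)
=\frac1{\sqrt K}\sum_{\bk\in\Lambda_j}x_{\bk}e(\bk\cdot\bt_i).
\end{equation}
We write this as $\by_j=\bA_j\bx_{\Lambda_j}$. By Parseval's identity, $\|f\|_{\X}^2=\sum_j\|\by_j\|_2^2$. Each $\Lambda_j$ is a translate of $\Lambda_0$ when $|P|=N$, so all the matrices $\bA_j$ coincide up to unimodular row factors and a relabeling of their columns. Hence, (\ref{eq:alias}) is a parallel CS scheme with the permutation $\bk\mapsto\bk\cdot\bz\bmod N$.

\begin{mydef}
The pair $(N,\bz)$ is {\it balanced} if $|P|=N$ and every product $B\subset\Z^d$ of integer intervals satisfies
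\begin{equation}
\label{eq:bal}
|B\cap\Lambda_0|\le C_0\big(|B|/N+\log^{d^2}(2N)\big).
\end{equation}
\end{mydef}

Here $C_0=C_0(d)$ is the constant of Lemma~\ref{lem:lattice} below, which provides a balanced pair for every prime $N$.

\subsection{New Results on the RIP and on Reconstruction}
\begin{mythm}
\label{thm:main}
There are $\kappa$, $s_0$ and $C$, depending only on $d$, with the following property. Let $s\ge s_0$, let $(N,\bz)$ be balanced, and suppose that $\mu=s/N\ge\log^\kappa s$. Let $1/\log\mu\le\eta\le1$. If the shifts are independent and uniform on $\T^d$ and
\[
K\ge\eta^{-2}\mu\log\mu ,
\]
then $\E\,\delta_s(\X)\le C\eta$.
\end{mythm}
\begin{IEEEproof}
The argument is given in the Appendix.
\end{IEEEproof}

\begin{mycor}
\label{cor:main}
Let $0<\delta<1$ and $s\ge s_0(d,\delta)$. There is a union $\X$ of at most $C\delta^{-2}\log^{\kappa+1}s$ shifts of a lattice, with
\[
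m\le C\delta^{-2}s\log\log s
\]
points in total, such that $\delta_s(\X)\le\delta$ and (\ref{eq:rip}) holds for every signal whose spectrum lies in a lower set of size at most $s$.
\end{mycor}
\begin{IEEEproof}
Put $s'=4^ds$. By Bertrand's postulate, there is a prime $N$ with $\log^\kappa s'\le s'/N\le4\log^\kappa s'$. Apply Theorem~\ref{thm:main} to $s'$ with $\eta=c\delta$ and the least admissible $K$. By Markov's inequality, $\delta_{s'}(\X)\le\delta$ with probability at least $1/2$. Lemma~\ref{lem:hull} gives the statement for lower sets.
\end{IEEEproof}

The substitution $t_a\mapsto\cos2\pi t_a$ gives the same sample count for algebraic polynomials on lower sets, with the Chebyshev measure on $[-1,1]^d$.

We turn to reconstruction. Let $H$ be the union of the blocks with $2^{|\br|}\le s/2$, and define
\[
\|\bx\|_*=s^{-1/2}\sum_{\br}2^{|\br|/2}\|\bx_{D_{\br}}\|_2 .
\]
The decoder computes $\by_j$ from the possibly noisy samples. For each $j$ separately, it then finds a solution $\hat\bx_j$ of
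\begin{equation}
\label{eq:dec}
\min\big\{\|\bA_j\bv-\by_j\|_2+\|\bv\|_*:\ \bv\text{ supported on }H\cap\Lambda_j\big\}.
\end{equation}
This is a group square-root lasso \cite{BLS}. For the point sets of Corollary~\ref{cor:main}, it has polylogarithmically many unknowns by (\ref{eq:bal}). Its analysis follows the usual argument for weighted sparsity \cite{RW}.

\begin{mypps}
\label{pps:dec}
Suppose that $s\ge2^d$ and $\delta_s(\X)\le1/2$. Let $\|\bx\|_*<\infty$, and let the errors in the samples have root mean square $\epsilon$. Then $\hat\bx=\sum_j\hat\bx_j$ satisfies
\[
\|\hat\bx-\bx\|_2\le C\big(\|\bx-\bx_Q\|_*+\epsilon\big)
\]
for every dyadic set $Q$ with $|Q|\le s/576$.
\end{mypps}
\begin{IEEEproof}
Let $\bv$ be supported on $H\cap\Lambda_j$. Sort the blocks of $H$ by decreasing $2^{-|\br|/2}\|\bv_{D_{\br}}\|_2$. Merge consecutive blocks into sets $G_1,G_2,\dots$ of size at most $s$, all but the last of size at least $s/2$. Then $\|\bv_{G_{l+1}}\|_2\le2\|\bv_{G_l}\|_*$. Applying (\ref{eq:rip}) to each $G_l$ gives
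\begin{equation}
\label{eq:nsp}
\|\bv\|_2\le\sqrt2\|\bA_j\bv\|_2+2(1+\sqrt3)\|\bv\|_*\le6\big(\|\bA_j\bv\|_2+\|\bv\|_*\big).
\end{equation}
Write $\bx_j=\bx_{H\cap\Lambda_j}$, $\zeta_j=\|\by_j-\bA_j\bx_j\|_2$ and $\bv=\hat\bx_j-\bx_j$. Comparing $\hat\bx_j$ with $\bx_j$ in (\ref{eq:dec}), we find
\[
\|\bA_j\bv\|_2+\|\bv\|_*\le2\zeta_j+2\|(\bx_j)_{Q^c}\|_*+2\|\bv_Q\|_* .
\]
The Cauchy--Schwarz inequality gives $\|\bv_Q\|_*\le\|\bv\|_2/24$, so (\ref{eq:nsp}) yields $\|\bv\|_2\le24(\zeta_j+\|(\bx_j)_{Q^c}\|_*)$. Now take the $\ell_2$-norm over $j$ and use Minkowski's inequality. With $f_{\br}$ denoting the part of $f$ on $D_{\br}$, we obtain
\[
\|\hat\bx-\bx\|_2\le24\big(\epsilon+\|\bx_{Q^c}\|_*\big)+\sum_{2^{|\br|}>s/2}\big(24\|f_{\br}\|_{\X}+\|f_{\br}\|_2\big).
\]
For $\br$ in the last sum, choose $\br'\le\br$ with $2^{-d-1}s<2^{|\br'|}\le2^{-d}s$. Inequality (\ref{eq:rip}) applies to all translates of $\psi_{\br'}$. By (\ref{eq:kernel}), every $\br'$-box, and hence every $\br$-box, contains at most $Cm/s$ sample points. Then (\ref{eq:sieve}) gives $\|f_{\br}\|_{\X}^2\le C2^{|\br|}\|f_{\br}\|_2^2/s$. Since $Q\subset H$, the last sum is at most $C\|\bx_{Q^c}\|_*$.
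\end{IEEEproof}

\section{Permutation}
\label{sec:perm}
\subsection{What a Fixed Permutation Can Achieve}
For parallel CS, a permutation matters through the partition of the frequencies into columns. Given a partition of $\Z_{\ge0}^d$ into $N$ columns, its {\it $s$-load} is the largest number of elements that a lower set of size at most $s$ can have in one column. This is the worst case over lower sets of the quantity $\|{\bf s}\|_\infty$ of \cite{Fang}. It is at least $s/N$.

\begin{mypps}
\label{pps:load}
(i) If the $s$-load is at most an integer $K$ with $K+1\le\sqrt s$, then $NK(K+1)\ge c\,s\log^{d-1}s$. (ii) For every $N$ there is a partition whose $s$-load is at most $C(s/N+\log^{d-1}(2N))$ for all $s$.
\end{mypps}
\begin{IEEEproof}
(i) Consider the frequencies $\bk\in\Z_{\ge0}^d$ with $\prod_a(k_a+1)\le s/(K+1)$. By the standard count of a hyperbolic cross, there are at least $c\,s(K+1)^{-1}\log^{d-1}s$ of them. Any $K+1$ of them lie in a lower set of size at most $s$, namely the union of their boxes $\prod_a[0,k_a]$. Hence, each column contains at most $K$ of them.

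(ii) We use the construction of Faure \cite{Faure}; such nets are applied to the declustering of boxes in \cite{DHW}. Fix a prime $b\ge d$, and let $b^n\le N<b^{n+1}$. For a polynomial $g$ over $\mathbb{F}_b$ of degree less than $n$, let $g_{a,l}$ be the coefficient of $(X-a)^l$ in its expansion at $a$. If $k_a=\sum_lk_{a,l}b^l$ in base $b$, assign $\bk$ to the column labeled by the linear functional $g\mapsto\sum_{a,l}k_{a,l}g_{a,l}$. There are $b^n$ labels.

If $|\br|\ge n$, the functionals $g_{a,l}$ with $l<r_a$ vanish together only at $g=0$, so they span the dual space. The box $\prod_a[0,b^{r_a})$ therefore has $b^{|\br|-n}$ points in each labeled column. The proof of Lemma~\ref{lem:hull}, in base $b$, covers a lower set of size $s$ by boxes of this form with total size at most $Cs$. Those with $|\br|\ge n$ contribute at most $Cs/N$ to a column. The others are covered by the at most $(n+1)^{d-1}$ boxes with $|\br|=n$.
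\end{IEEEproof}

Thus, a fixed permutation can balance all lower sets up to a constant factor if and only if $s/N$ is at least of order $\log^{d-1}s$. Unique recovery needs at least as many measurements per column as the $s$-load. With $NK=O(s\log\log s)$, every parallel scheme therefore has $K=\Omega(\log^{d-1}s/\log\log s)$, whatever its sensing matrices are.

\subsection{Lattice-based Permutation}
Balanced pairs are obtained by the classical averaging argument for good lattice points \cite{Nied}.

\begin{mylemma}
\label{lem:lattice}
There is $C_0=C_0(d)$ such that every prime $N$ admits a balanced pair $(N,\bz)$.
\end{mylemma}
\begin{IEEEproof}
Put $\pi(\bk)=\prod_a\max\{1,|k_a|\}$. For $T\ge1$, at most $C_1T\log^{d-1}(2T)$ frequencies satisfy $\pi(\bk)\le T$, where $C_1=C_1(d)\ge1$. Let $\gamma=2C_1\log^{d-1}(2N)$. If $N<\gamma$, then $N$ is bounded in terms of $d$, and $\bz=(1,\dots,1)$ works with a large $C_0$.

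Otherwise, at most $N/2$ nonzero frequencies have $\pi(\bk)\le N/\gamma$. None of them is zero modulo $N$, so each belongs to $\Lambda_0$ with probability $1/N$ when $\bz$ is uniform modulo $N$. Fix $\bz$ such that none belongs to $\Lambda_0$. In particular, no $z_a$ is divisible by $N$, and $|P|=N$.

Let $B$ have $b_a$ points along the $a$-th side. Enlarging $B$ by at most $N\gamma^d$ points, we may assume that $|B|\ge N\gamma^d$. For $J=\{a:b_a\ge\gamma\}$ we have $\prod_{a\in J}(b_a/\gamma)\ge N$. Choose real numbers $\beta_a\in[1,b_a/\gamma]$, $a\in J$, with product $N/\gamma$.

The lattice $\Lambda'=\Lambda_0\cap\Z^J$ has determinant $N$ in $\mathbb{R}^J$. In the norm $\max_a|k_a|/\beta_a$, its successive minima exceed $1$. Their product is at most $\gamma$ by Minkowski's second theorem, so each is at most $\gamma$. Hence, the covering radius is at most $d\gamma/2$, and $\Lambda'$ has a fundamental domain inside $\prod_{a\in J}[-db_a/2,db_a/2]$. A comparison of volumes shows that each slice of $B$ parallel to $\mathbb{R}^J$ contains at most $(d+1)^d\prod_{a\in J}b_a/N$ points of $\Lambda_0$. Summing over the slices and undoing the enlargement gives $|B\cap\Lambda_0|\le(d+1)^d(|B|/N+\gamma^d)$.
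\end{IEEEproof}

The next result shows that the sample counts in Theorem~\ref{thm:main} and Corollary~\ref{cor:main} have the right order for random shifts.

\begin{mypps}
\label{pps:lower}
Let $s$ be large, let $P$ be any subgroup of $\T^d$ of order $N$, and put $\mu=s/N$. Let $\X$ consist of $K$ independent uniform shifts of $P$. Suppose that, with probability at least $1/2$, (\ref{eq:rip}) holds with $\delta=1/2$ on all lower sets of size at most $s$. Then
\[
K\ge c\,\mu\log\mu\qquad\text{and}\qquad m\ge c\,s\log\log s .
\]
\end{mypps}
\begin{IEEEproof}
The columns are now the $N$ cosets of the annihilator of $P$. Any $K+1$ frequencies in one column carry a nonzero signal that vanishes on $\X$. Hence, the $s$-load is at most $K$.

For the first claim, we may assume that $q=\lfloor\mu\rfloor\ge5$. The frequencies $(lN,0,\dots,0)$ with $0\le l<q$ lie in one column and in one lower set of size at most $s$, so $K\ge q$. Apply (\ref{eq:rip}) to $f(\bt)=q^{-1/2}\sum_{l<q}e(l(Nt_1-\theta))$. This signal is $P$-periodic, and $|f|^2\ge4q/\pi^2$ when $Nt_1$ is within $1/(2q)$ of $\theta$ modulo $1$. It follows that every arc of length $1/q$ contains fewer than $b=\lceil4K/q\rceil$ of the $K$ independent uniform points $Nt_{i,1}\in\T$.

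Split $\T$ into $q$ such arcs. Since $b\le5K/q$, one arc contains exactly $b$ points with probability at least
\[
(K/b)^bq^{-b}(1-1/q)^K\ge5^{-5K/q}4^{-K/q}\ge\exp(-CK/q).
\]
Multinomial counts are negatively associated, so $1/2\le(1-\exp(-CK/q))^q$. This gives $K\ge cq\log q$.

For the second claim, we may assume that $m\le s\log\log s$. Either $K+1>\sqrt s$ or Proposition~\ref{pps:load}(i) applies. In both cases $K\ge c\log s/\log\log s$, so $\mu=Ks/m\ge c\log s/(\log\log s)^2$. The first claim now gives $m/s=K/\mu\ge c\log\log s$.
\end{IEEEproof}

The case $N=1$ is unsplit sampling at independent random points, for which the proposition gives $m\ge c\,s\log s$.

\section{Example of Recovery under Unknown Anisotropy}
\label{sec:app}
Call $\sigma:\Z^d\to(0,\infty)$ a {\it monotone weight} if it is square summable and $\sigma(\bk)\le\sigma(\bk')$ whenever $|k_a|\ge|k'_a|$ for all $a$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its values, listed with multiplicity, and put $\|f\|_\sigma^2=\sum_{\bk}|x_{\bk}|^2/\sigma(\bk)^2$. Such norms describe isotropic, anisotropic and mixed Sobolev smoothness, as well as analyticity.

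Dolbeault, Krieg and Ullrich \cite{DKU} proved a bound of the form (\ref{eq:dku}) below with $O(n)$ points and a decoder that are both chosen for the given space. For Sobolev spaces of unknown anisotropy, the algorithms in \cite{AG,ABG} use at least $\log^3n$ oversampling.

\begin{mycor}
For every $n\ge n_0(d)$ there are one set of at most $Cn\log\log n$ points and one parallel decoder whose output $f^\sharp$ satisfies
\begin{equation}
\label{eq:dku}
\|f-f^\sharp\|_2^2\le\frac Cn\sum_{l>n}\sigma_l^2\;\|f\|_\sigma^2
\end{equation}
for all monotone weights $\sigma$ and all signals with $\|f\|_\sigma<\infty$.
\end{mycor}
\begin{IEEEproof}
Use Corollary~\ref{cor:main} with $s=1152\cdot4^dn$ and $\delta=1/2$, and decode by (\ref{eq:dec}). The set $\{\sigma>\sigma_{2n}\}$ is a lower set with fewer than $2n$ elements. By Lemma~\ref{lem:hull}, it lies in a dyadic set $Q$ with $|Q|\le s/576$. On a block outside $Q$, we have $\sigma\le\min\{\sigma_{2n},\sigma(\bk)\}$ for every $\bk$ in the shadow of that block. Therefore,
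\[
\sum_{D_{\br}\not\subset Q}2^{|\br|}\max_{D_{\br}}\sigma^2\le4^d\sum_l\min\{\sigma_{2n},\sigma_l\}^2\le2\cdot4^d\sum_{l>n}\sigma_l^2 .
\]
By the Cauchy--Schwarz inequality, $\|\bx-\bx_Q\|_*^2$ is at most $\|f\|_\sigma^2/s$ times the left-hand side. Proposition~\ref{pps:dec} gives (\ref{eq:dku}).
\end{IEEEproof}

\section{Conclusion and Discussion}
\label{sec:concl}
For signals on unknown lower sets, parallel CS can be carried out with point samples, and it needs fewer of them than unsplit random sampling. With random shifts, the oversampling factor is of order $\log(s/N)$. The load $s/N$ can be made polylogarithmic in $s$ but no smaller, so the optimal number of samples for these schemes has order $s\log\log s$.

The results are asymptotic in $s$ for fixed $d$. The exponent $\kappa$ has not been optimized, and no claim is made about images of practical size. Also, Proposition~\ref{pps:lower} concerns independent uniform shifts. For arbitrary point sets, we have only the trivial lower bound $m\ge s$, and we do not know whether $O(s)$ points suffice.

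\section{Appendix: Proof of Theorem~\ref{thm:main}}
\subsection{Notation and Probabilistic Tools}
Set
\[
\kappa=d^2+20d(2d+3)+1,\quad L=\lfloor\log s\rfloor+1,\quad h=\log\mu,\quad\mu_0=L^{d^2}.
\]
We take $s$ large in terms of $d$ whenever needed. Then $\log L\le h\le L$. An average over $K$ shifts is the mean of the averages over all subsets of a given smaller size, so $\E\,\delta_s(\X)$ is nonincreasing in $K$. We may thus assume that $K=\lceil\eta^{-2}\mu h\rceil$, which gives
\begin{equation}
\label{eq:K}
\mu h\le\eta^2K,\qquad K\le2\mu h^3 .
\end{equation}

By (\ref{eq:bal}) and translation, every product $B$ of integer intervals satisfies
\begin{equation}
\label{eq:dual}
|B\cap\Lambda_j|\le C(|B|/N+\mu_0).
\end{equation}
The Fourier coefficients of $|\psi_{\br}|^2$ are at most $2^{-|\br|}$ in modulus and are supported on a box with at most $2^{d+|\br|}$ points. Summing a translate of $|\psi_{\br}|^2$ over $P$ keeps only the coefficients on $\Lambda_0$ and multiplies them by $N$. Together with (\ref{eq:kernel}) and (\ref{eq:dual}), this shows that every $\br$-box $B$ satisfies
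\begin{equation}
\label{eq:primal}
|B\cap P|\le C\big(1+\mu_0N2^{-|\br|}\big).
\end{equation}

For an integer $1\le\ell\le L$, an {\it $\ell$-fiber} is a nonempty set
\[
F=\Lambda_j\cap\bigcup_{\br\in R}D_{\br},
\]
where $\sum_{\br\in R}2^{|\br|}\le s$ and $R$ lies in a translate of $\{0,\dots,\ell-1\}^d$. Note that $R\subset\{0,\dots,L-1\}^d$. By (\ref{eq:dual}), $|F|\le C(\mu+L^d\mu_0)\le C\mu$. Define
\[
\bV_{F,i}=\big(e((\bk'-\bk)\cdot\bt_i)\big)_{\bk,\bk'\in F},\qquad
\Delta_\ell=\max_F\Big\|\frac1K\sum_{i=1}^K\bV_{F,i}-{\bf I}\Big\|,
\]
where the maximum is over all $\ell$-fibers and $\|\cdot\|$ is the operator norm. If $f$ has coefficients $\bx$ supported on $F$, then $\bx^*\bV_{F,i}\bx=|f(\bt_i)|^2$. The matrix $\bV_{F,i}$ is positive semidefinite, has mean ${\bf I}$, and satisfies $\bV_{F,i}^2=|F|\bV_{F,i}$. By (\ref{eq:alias}), $\delta_s(\X)=\Delta_L$.

Let $\beps=(\varepsilon_1,\dots,\varepsilon_K)$ be independent uniform signs. We use three known inequalities.
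\begin{enumerate}
\item {\it Symmetrization} \cite{LT}: for independent integrable random vectors $Y_i$ in a finite-dimensional normed space, $\E\|\sum_i(Y_i-\E Y_i)\|\le2\E\|\sum_i\varepsilon_iY_i\|$.
\item {\it The matrix Khintchine inequality} \cite{Tropp}: for fixed Hermitian $n\times n$ matrices, $\E\|\sum_i\varepsilon_i\bM_i\|\le\sqrt{2\ln(2n)}\,\|\sum_i\bM_i^2\|^{1/2}$.
\item {\it Talagrand's inequality} \cite{Tal}: if $\mathcal A\subset\{-1,1\}^K$ has probability at least $1/2$, then the Euclidean distance from $\beps$ to the convex hull of $\mathcal A$ exceeds $\tau$ with probability at most $2\exp(-\tau^2/16)$.
\end{enumerate}
For fixed shifts and one $\ell$-fiber, the second inequality and (\ref{eq:K}) give
\begin{equation}
\label{eq:khin}
\E_{\beps}\Big\|\frac1K\sum_i\varepsilon_i\bV_{F,i}\Big\|\le C\eta\sqrt{1+\Delta_\ell}.
\end{equation}
We first bound $\Delta_\ell$ for very small $\ell$, and then show how to pass from $\ell$ to a logarithmically smaller value.

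\subsection{Counting Fibers up to Translation}
Call two fibers {\it equivalent} if a translation maps one onto the other and preserves the levels of every element. Equivalent fibers have the same matrices $\bV_{F,i}$, with the same division into blocks. Let $\mathcal F_\ell$ contain one $\ell$-fiber from each class.

\begin{mylemma}
\label{lem:count}
We have $\log|\mathcal F_\ell|\le C(\ell^d+h)$. If $\ell^d\le h$, then $\E\Delta_\ell\le C\eta$.
\end{mylemma}
\begin{IEEEproof}
There are at most $L^d2^{\ell^d}$ choices of $R$. Fix one. The differences of frequencies in $\bigcup_{\br\in R}D_{\br}$ lie in a box with at most $4^d2^{d\ell}s$ points. Let $\Gamma$ be the intersection of this box with $\Lambda_0$, so that $|\Gamma|\le C2^{d\ell}\mu$.

Choose any $\bk^0\in F$. The set $F-\bk^0\subset\Gamma$, with each element labeled by the levels it had in $F$, is determined by the numbers
\[
\min\{r(k_a+k_a^0),L\},\qquad\bk\in\Gamma,\ 1\le a\le d .
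\]
The function $\min\{r(\cdot),L\}$ has $2L$ jumps on $\Z$. For each $a$, these numbers therefore form at most $2L|\Gamma|+1$ different lists as $k^0_a$ varies. So each $R$ gives at most $(2L|\Gamma|+1)^d$ classes, which proves the first claim.

If $\ell^d\le h$, the direct sum of the $\bV_{F,i}$ over $F\in\mathcal F_\ell$ has dimension at most $\mu^C$. Symmetrization and the matrix Khintchine inequality, applied to this direct sum, give $\E\Delta_\ell\le C\eta\sqrt{1+\E\Delta_\ell}$. The second claim follows since $\eta\le1$.
\end{IEEEproof}

\subsection{Windows and Cells}
Fix $1\le\ell\le L$, and put
\[
u=\ell^d+h,\qquad w=\lceil20\log u\rceil,\qquad\ell'=(d+2)w .
\]
By the choice of $\kappa$,
\begin{equation}
\label{eq:room}
h\le u\le2L^d\le\mu,\qquad\ell'\le L,\qquad\mu_02^{(2d+3)w}\le\mu .
\end{equation}

A {\it window} is a set of levels $W=\br_W+\{0,\dots,w-1\}^d$ with $\br_W\in w\Z_{\ge0}^d$ and $2^{|\br_W|}\le s$. Two windows are {\it near} if $\|\br_W-\br_{W'}\|_\infty\le(d+1)w$, and {\it far} otherwise. A window is near at most $\nu=(2d+3)^d$ windows, itself included.

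A matrix $\bM$ indexed by a fiber splits into submatrices $\bM_{WW'}$. Let $\bM^{\rm far}$ keep those with $W,W'$ far and replace the others by zero. The Schur test gives
\begin{equation}
\label{eq:schur}
\|\bM-\bM^{\rm far}\|\le\nu\max_{W,W'\text{ near}}\|\bM_{WW'}\|,\qquad\|\bM^{\rm far}\|\le(1+\nu)\|\bM\|.
\end{equation}
For $\bg\in\mathbb{R}^K$, define the seminorm $Z_F(\bg)=\|K^{-1}\sum_ig_i\bV_{F,i}^{\rm far}\|$. Two near windows lie together in a translate of $\{0,\dots,\ell'-1\}^d$. Hence,
\begin{equation}
\label{eq:split}
\Delta_\ell\le\nu\Delta_{\ell'}+\max_{F\in\mathcal F_\ell}Z_F(1,\dots,1).
\end{equation}

Call $W$ {\it large} if $2^{|\br_W|}\ge2^{-(d+1)w}s$, and {\it small} otherwise. By (\ref{eq:primal}) and (\ref{eq:room}),
\begin{equation}
\label{eq:few}
|B\cap P|\le C\quad\text{for every large $W$ and every $\br_W$-box $B$.}
\end{equation}

\begin{mylemma}
\label{lem:cells}
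For each large window $W$, there is a partition of $\T^d$ into at most $C\mu$ Borel sets, called the cells of $W$, such that:
\begin{enumerate}
\item for every $\br_W$-box $B$, the set $P+B$ meets at most $4^d$ cells of $W$;
\item two cells of far windows intersect in measure at most $C2^{-w}/\mu$.
\end{enumerate}
\end{mylemma}
\begin{IEEEproof}
Write $\br=\br_W$, and consider the pseudometric
\[
\min_{\bp\in P}\max_a2^{r_a}\,{\rm dist}(t_a-t'_a-p_a,\Z).
\]
Its closed balls of radius $1/2$ are the sets $P+B$ with $B$ an $\br$-box. Choose a maximal set of centers with mutual distances greater than $1/2$, and assign each point to the first center within distance $1/2$. The balls of radius $1/4$ around the centers are disjoint. By (\ref{eq:few}), each has measure at least $cN2^{-|\br|}\ge c/\mu$, which bounds the number of cells.

The cells meeting a ball of radius $1/2$ have their centers in a ball of radius $1$. The latter is a union of $4^d$ sets of diameter at most $1/2$. This proves the first property.

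Let $W'$ be large and far from $W$, and write $\br'=\br_{W'}$. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Since $|\br\vee\br'|\ge\min\{|\br|,|\br'|\}+(d+2)w$, we have $2^{|\br\vee\br'|}\ge2^ws$. The two cells lie in sets $P+B$ and $P+B'$, where $B$ is an $\br$-box and $B'$ is an $\br'$-box. Their intersection has measure at most $N\sum_{\bp\in P}{\rm vol}(B\cap(\bp+B'))$. Each term is at most $2^{-|\br\vee\br'|}$ and vanishes unless $\bp\in B-B'$. This difference set is covered by $2^d$ $(\br\wedge\br')$-boxes. By (\ref{eq:primal}) and (\ref{eq:room}), the measure is at most
\[
C\big(N2^{-|\br\vee\br'|}+\mu_0N^22^{-|\br|-|\br'|}\big)
\le C\Big(\frac{2^{-w}}\mu+\frac{\mu_02^{2(d+1)w}}{\mu^2}\Big)\le\frac{C2^{-w}}\mu .
\]
\end{IEEEproof}

\subsection{An Expansion Property of the Shifts}
The cells are fixed before the shifts are drawn and do not depend on the fiber. Cells of different windows are regarded as distinct, and are called far if their windows are far. Given a collection $\mathcal C$ of cells, call an index $i$ {\it contested in $\mathcal C$} if $\bt_i$ lies in two far cells of $\mathcal C$.

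\begin{mylemma}
\label{lem:expand}
There is an event $\Omega$ of probability at least $1-\mu^{-2}$ on which the following holds. Every nonempty collection $\mathcal C$ of at most $u^7$ cells, taken from at most $u$ windows, has a cell that contains $\bt_i$ for at most $Ch$ indices $i$ contested in $\mathcal C$.
\end{mylemma}
\begin{IEEEproof}
Put $\alpha=\lceil5h/\log u\rceil$. Let $\Omega$ be the event that every collection of $v\le u^7$ cells has at most $\alpha v$ contested indices. For a fixed collection, let $\rho$ be the measure of the union of the intersections of its far pairs. Lemma~\ref{lem:cells} and (\ref{eq:K}) give $K\rho\le Cu^{14}h^32^{-w}\le1/u$. The probability of at least $\alpha v$ contested indices is thus at most $(K\rho)^{\alpha v}\le\mu^{-5v}$. There are at most $CL^d\mu\le\mu^2$ cells in all, so
\[
\Pr\{\Omega^c\}\le\sum_{v\ge1}\mu^{2v}\mu^{-5v}\le\mu^{-2}.
\]

Fix shifts in $\Omega$ and a collection $\mathcal C$ of $v$ cells as in the statement. For a contested $i$, let $\lambda_i$ be the number of cells of $\mathcal C$ containing $\bt_i$. These cells belong to different windows, so $2\le\lambda_i\le u$. The number of far pairs among them is at least
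\[
\max\{1,\lambda_i(\lambda_i-\nu)/2\}\ge\lambda_i^2/(4\nu^2).
\]
For $\lambda=2,4,\dots,2^{\lceil\log u\rceil}$, let $n_\lambda$ be the number of contested indices with $\lambda/2<\lambda_i\le\lambda$.

Keep each cell of $\mathcal C$ independently with probability $1/\lambda$. For an index counted by $n_\lambda$, the probability that exactly a prescribed pair of its $\lambda_i$ cells is kept is at least $\lambda^{-2}(1-1/\lambda)^\lambda\ge1/(4\lambda^2)$. These events are disjoint for different pairs, so the index remains contested with probability at least $1/(64\nu^2)$. Applying the definition of $\Omega$ to the kept cells and taking expectations, we get $n_\lambda\le64\nu^2\alpha v/\lambda$. Since $\log u\le h$,
\[
\sum_{i\text{ contested}}\lambda_i\le\sum_\lambda\lambda n_\lambda\le64\nu^2\alpha\lceil\log u\rceil v\le Chv .
\]
Averaging over the $v$ cells gives the required cell.
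\end{IEEEproof}

The next lemma is the central step. It says that no small set of shifts can produce a large interaction between far windows, in any column and for any support.

\begin{mylemma}
\label{lem:small}
On $\Omega$, every $\ell$-fiber $F$ and every $\bg\in[-2,2]^K$ with at most $u^6$ nonzero entries satisfy
\[
Z_F(\bg)\le C\eta\sqrt{1+\Delta_\ell}.
\]
\end{mylemma}
\begin{IEEEproof}
Let $I$ be the support of $\bg$, and let $R$ be the set of levels defining $F$. We consider only windows meeting $R$; there are at most $|R|\le u$ of them.

Start with all cells of these large windows that contain some $\bt_i$ with $i\in I$. There are at most $u^7$ such cells. Remove them one at a time, always choosing a cell supplied by Lemma~\ref{lem:expand} for the current collection. For a large window $W$, let $J_W$ consist of those $i\in I$ for which, when the cell of $W$ containing $\bt_i$ is removed, $\bt_i$ still lies in a remaining cell far from it. For a small window, put $J_W=I$. These sets have two properties:
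\begin{enumerate}
\item each cell of a large window $W$ contains $\bt_i$ for at most $Ch$ indices $i\in J_W$;
\item $J_W\cup J_{W'}=I$ whenever $W$ and $W'$ are far.
\end{enumerate}
The second holds because, of the two cells containing $\bt_i$, one is removed first.

Let $f$ have a unit coefficient vector $\bx$ supported on $F$. Write $f_{\br}$ for its part on $D_{\br}$, and $f_W=\sum_{\br\in W}f_{\br}$. For $i\in I$, put
\[
\phi_i=\sum_{W:\,i\in J_W}|f_W(\bt_i)|,\qquad\chi_i=\sum_{W:\,i\notin J_W}|f_W(\bt_i)|.
\]
By the second property,
\begin{equation}
\label{eq:form}
|\bx^*\bV_{F,i}^{\rm far}\bx|\le\phi_i^2+2\phi_i\chi_i .
\end{equation}
By the same property, the windows in $\chi_i$ are pairwise near, so there are at most $\nu$ of them. Therefore,
\begin{equation}
\label{eq:chi}
\sum_{i\in I}\chi_i^2\le\nu\sum_W\sum_{i=1}^K|f_W(\bt_i)|^2\le\nu K(1+\Delta_\ell).
\end{equation}

To bound the $\phi_i$, we show that for $\br\in R\cap W$,
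\begin{equation}
\label{eq:block}
\sum_{i\in J_W}|f_{\br}(\bt_i)|^2\le C\Big(\frac{h2^{|\br|}}N+\frac\mu u\Big)\|f_{\br}\|_2^2 .
\end{equation}
If $W$ is small, then $2^{|\br|}\le2^{-w}s$, so $|F\cap D_{\br}|\le C2^{-w}\mu$ by (\ref{eq:dual}) and (\ref{eq:room}). Hence, $|f_{\br}|^2\le C\mu u^{-20}\|f_{\br}\|_2^2$ everywhere, and (\ref{eq:block}) follows from $|I|\le u^6$.

If $W$ is large, every $\br$-box $B$ lies in an $\br_W$-box. By Lemma~\ref{lem:cells} and the first property, at most $Ch$ indices $i\in J_W$ have $\bt_i\in P+B$. By (\ref{eq:few}), at most $Ch$ pairs $(i,\bp)\in J_W\times P$ have $\bt_i+\bp\in B$. The spectrum of $f_{\br}$ lies in one column, so $|f_{\br}|$ is $P$-periodic. Using (\ref{eq:sieve}), we obtain
\[
N\sum_{i\in J_W}|f_{\br}(\bt_i)|^2=\sum_{i\in J_W}\sum_{\bp\in P}|f_{\br}(\bt_i+\bp)|^2\le Ch2^{|\br|}\|f_{\br}\|_2^2 ,
\]
which proves (\ref{eq:block}).

The triangle inequality in $\ell_2(I)$, the Cauchy--Schwarz inequality over $\br$, and (\ref{eq:block}) now give
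\begin{equation}
\label{eq:phi}
\sum_{i\in I}\phi_i^2\le C\sum_{\br\in R}\Big(\frac{h2^{|\br|}}N+\frac\mu u\Big)\le Ch\mu\le C\eta^2K .
\end{equation}
The matrix defining $Z_F(\bg)$ is Hermitian, so its norm is the supremum of the modulus of its quadratic form on unit vectors. From (\ref{eq:form}), (\ref{eq:chi}) and (\ref{eq:phi}), we conclude that $Z_F(\bg)\le C(\eta^2+\eta\sqrt{1+\Delta_\ell})$.
\end{IEEEproof}

\subsection{The Recursion}
The matrices $\bV_{F,i}^{\rm far}$ have mean zero. By (\ref{eq:split}) and symmetrization,
\begin{equation}
\label{eq:sym}
\E\Delta_\ell\le\nu\,\E\Delta_{\ell'}+2\,\E\max_{F\in\mathcal F_\ell}Z_F(\beps).
\end{equation}
Fix shifts in $\Omega$. For each $F$, let $\mathcal A_F$ be the set of sign vectors on which $Z_F$ is at most twice its mean. It has probability at least $1/2$. By (\ref{eq:khin}), (\ref{eq:schur}) and convexity, $Z_F\le C\eta\sqrt{1+\Delta_\ell}$ on its convex hull.

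Lemma~\ref{lem:count} gives $\log|\mathcal F_\ell|\le Cu$. Apply Talagrand's inequality with $\tau^2$ a large multiple of $u$, and take a union bound. With probability at least $1-\mu^{-2}$ over the signs, every $F\in\mathcal F_\ell$ admits a decomposition
\[
\beps=\bv+\bg,\qquad\bv\in{\rm conv}\,\mathcal A_F,\quad\|\bg\|_\infty\le2,\quad\|\bg\|_2^2\le Cu .
\]
At most $Cu^5\le u^6$ entries of $\bg$ exceed $u^{-2}$ in modulus, and Lemma~\ref{lem:small} applies to this part of $\bg$. Since the $\bV_{F,i}$ are positive semidefinite, (\ref{eq:schur}) shows that the remaining entries contribute at most $(1+\nu)u^{-2}(1+\Delta_\ell)$. Thus,
\[
\max_{F\in\mathcal F_\ell}Z_F(\beps)\le C\eta\sqrt{1+\Delta_\ell}+Cu^{-2}(1+\Delta_\ell).
\]
The exceptional shifts and signs have total probability at most $2\mu^{-2}$, and $Z_F(\beps)\le C\mu$ always holds. Substituting in (\ref{eq:sym}) gives
\[
\E\Delta_\ell\le\nu\,\E\Delta_{\ell'}+C\eta\sqrt{1+\E\Delta_\ell}+Cu^{-2}(1+\E\Delta_\ell)+C/\mu .
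\]
Both $u^{-2}$ and $1/\mu$ are at most $1/h\le\eta$, and $Cu^{-2}\le1/4$ for large $s$. Also, $C\eta\sqrt{1+y}\le C\eta+C^2\eta^2+y/4$ for $y\ge0$. Absorbing the terms with $\E\Delta_\ell$, we arrive at
\begin{equation}
\label{eq:rec}
\E\Delta_\ell\le2\nu\,\E\Delta_{\ell'}+C\eta,\qquad\ell'=(d+2)\big\lceil20\log(\ell^d+h)\big\rceil .
\end{equation}

Apply (\ref{eq:rec}) twice. Starting from $\ell=L$, the first application leads to $\ell_1\le C\log L\le Ch$, and the second to $\ell_2\le C\log h$. For large $s$ we have $\ell_2^d\le h$, so Lemma~\ref{lem:count} gives $\E\Delta_{\ell_2}\le C\eta$. Consequently,
\[
\E\,\delta_s(\X)=\E\Delta_L\le4\nu^2\,\E\Delta_{\ell_2}+C\eta\le C\eta ,
\]
as claimed. \hfill$\blacksquare$

\end{document}
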